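# Near-Optimal Multi-step Greedy Reinforcement Learning with an Inexact Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model predictive control (MPC) can speed up reinforcement learning because each solve looks many steps ahead. With a wrong model, however, the learned terminal cost is biased, and known corrections are guaranteed to converge only for very accurate models. This paper determines what a model of arbitrary quality is worth, measured in Bellman updates with the true plant. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, and let $\kappa$ bound the squared Hellinger distance between the transitions of plant and model. An MPC with a horizon of order $1/\kappa$, a learned terminal cost and a corrected stage cost finds a near-optimal policy of the plant with $\tilde O(1+\kappa H)$ updates. Up to a logarithmic factor, no deterministic method and no randomized method of fixed precision can do better. Randomization together with exact updates breaks this barrier: the learner can build its own model, and $\tilde O(\sqrt H)$ updates solve every finite Markov decision process.

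Keywords: Reinforcement learning, Model predictive control, Model mismatch, Accelerated value iteration

## 1. INTRODUCTION

Reinforcement learning (RL) computes a control policy from the responses of a plant. Its basic operation is the Bellman update, which carries information backwards by one time step. Value iteration therefore needs a number of updates proportional to $H=1/(1-\gamma)$. This is a serious cost when each update requires experiments, a detailed simulator or a pass over a large data set. The order $H$ cannot be improved by methods whose iterates stay in the span of earlier updates (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023).

Model predictive control (MPC) offers a way around this cost. Yang and Lucia (2021) update the terminal cost of an MPC with one plant step followed by the full MPC value, so that each update advances by a whole prediction horizon. They prove convergence for a perfect model and a monotone initial guess, and leave both restrictions as open problems. For a perfect model, the second can be lifted by the shift argument of Efroni et al. (2019). The first is the essential one, because plant information is needed only when the model is wrong.

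The loss caused by a wrong model can be bounded (Moldenhauer et al., 2026) and may be reduced by a shorter horizon (Jiang et al., 2015). It disappears if the MPC costs are modified in the right way (Gros and Zanon, 2020). Operator splitting value iteration (Rakhsha et al., 2022) learns such a modification. Its guarantees require an $\ell_1$ model error below about $1/H$, or a $\chi^2$ error below about $1/H^2$, and it can diverge for poorer models. The product of $H$ and the model error also enters the rate of the model correction method of Rakhsha et al. (2024). In a related line of work, Jin et al. (2025) solve a finite problem with $\tilde O(H/N)$ exact updates and $\tilde O(N^2)$ sampled transitions per state-action pair.

In this paper we ask how many plant updates are needed when a model of any quality is available. We show that $\tilde O(1+\kappa H)$ suffice from any initial guess, where $\kappa$ is the squared Hellinger error. This error is never larger than the $\ell_1$ error, and for Gaussian noise it is about its square. We prove a matching lower bound that makes no span assumption. We then treat models made of sampled scenarios and reduce the $N^2$ samples of Jin et al. (2025) to $N$. Finally, we extract the scenarios from randomized plant updates. This gives a method that needs no model and only $\tilde O(\sqrt H)$ updates. To our knowledge, it is the first square-root acceleration of value iteration, counted in Bellman updates, for all finite Markov decision processes.

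Like the analyses of Yang and Lucia (2021) and Rakhsha et al. (2022), ours concerns updates of the whole value function. We do not claim to reduce computation with the model. Counting individual noisy transitions is a different problem, studied by Feng et al. (2019).

## 2. BACKGROUND

This section fixes the setting and recalls multi-step greedy value iteration.

### 2.1 Plant and model

The state space $\mathcal X$ is a Borel space, and all data are measurable. At each state, the action is chosen from a nonempty admissible subset of a finite set. These subsets express the constraints and are the same for plant and model. The stage cost $l(x,a)\in[0,1]$ and the discount factor $\gamma\in(0,1)$ are known. The plant has an unknown transition kernel $P$, and the model has a known kernel $\hat P$.

The optimal value function of the plant is $V^*$. Policies are stationary and deterministic. A policy $\pi$ is $\varepsilon$-optimal if its value on the plant satisfies $V^\pi\le V^*+\varepsilon$ at every state. We take $0<\varepsilon\le1$.

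### 2.2 Concepts and notations

All functions are bounded, and $\|\cdot\|$ is the supremum norm. A function of the state is also regarded as a function of the pair $(x,a)$.

(1) **Mean and variance:** $Pf(x,a)$ is the mean of $f$ at the next state. The variance under the model is $\hat{\mathbb V}f=\hat P(f^2)-(\hat Pf)^2$.

(2) **Plant update:** The learner chooses a function $W$ of the state and receives, for all admissible pairs,
$$\mathcal QW=l+\gamma PW. \tag{1}$$
The Bellman operator is $\mathcal TW=\min_a\mathcal QW$. A policy that is greedy for a function $Q$ loses at most $2H\|Q-\mathcal QV^*\|$ (Singh and Yee, 1994).

(3) **Model error:** For distributions with densities $p$ and $q$, let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Then $h^2\le\|p-q\|_1\le2h$.

(4) **Problem of horizon $N$:** For real $N\ge1$ and any bounded cost $c$, this is the operator
$$\mathcal SU=\min_a\{c+gPU\},\qquad g=1-1/N. \tag{2}$$
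Its solution is its unique fixed point $U^\circ$. Its gap is $A=c+gPU^\circ-U^\circ$, so that $A\ge0$ and $\min_aA=0$. The operator $\mathcal T$ is a problem of horizon $H$.

(5) **Logarithmic factors:** $\tilde O$ hides powers of $\log(2H/\varepsilon)$. In Sections 4.4 and 4.5 it also hides powers of the logarithms of the number of pairs and of the inverse failure probability.

### 2.3 Multi-step greedy value iteration

For $1\le N'\le N$, the *shortening* of (2) to horizon $N'$ with terminal cost $V$ is the problem
$$\mathcal S'U=\min_a\{c+(g-g')PV+g'PU\},\qquad g'=1-1/N'. \tag{3}$$
Repeatedly solving shortened problems is the multi-step greedy value iteration of Efroni et al. (2018). It rests on the following known fact.

**Theorem 1.** *The solution $W^\circ$ of (3) satisfies $\|W^\circ-U^\circ\|\le(1-N'/N)\|V-U^\circ\|$.*

*Proof.* Subtracting the two fixed-point equations gives $\|W^\circ-U^\circ\|\le(g-g')\|V-U^\circ\|+g'\|W^\circ-U^\circ\|$. Rearranging proves the claim. □

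## 3. MPC PROBLEM FORMULATION

Choose $N\in[1,H]$ and put $g=1-1/N$ and $\lambda=g/\gamma$. We use an MPC whose prediction continues after each step with probability $\lambda$, independently of everything else. Let $\nu\ge1$ be the resulting random length. For a terminal cost $V$ and a stage cost correction $d$, the MPC problem is
$$U^+(x)=\min_\pi\ \mathbb E\Big[\sum_{t<\nu}\gamma^t(l+d)(z_t,u_t)+\gamma^\nu V(z_\nu)\Big] \tag{4a}$$
$$\text{s.t.}\quad z_0=x,\quad u_t=\pi(z_t),\quad z_{t+1}\sim\hat P(\cdot|z_t,u_t). \tag{4b}$$
It uses only the model. Its value is the unique solution of
$$U^+=\min_a\{l+d+(\gamma-g)\hat PV+g\hat PU^+\}. \tag{5}$$
The number $N$ is its effective prediction horizon.

## 4. PROPOSED APPROACH

### 4.1 Update description

Let $V_k$ be the current terminal cost and set $U_0=V_k$. For $j=0,\dots,m-1$, make one plant update and form a correction:
$$W_j=(1-\lambda)V_k+\lambda U_j,\qquad d_j=\mathcal QW_j-l-\gamma\hat PW_j. \tag{6}$$
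Let $U_{j+1}$ be the value of (4) with $V=V_k$ and $d=d_j$. After $m$ steps, set $V_{k+1}=U_m$.

As in Yang and Lucia (2021), the plant supplies one step and the MPC supplies the continuation. The correction is the operator splitting of Rakhsha et al. (2022), applied here to a shortened problem.

To see this, put $c=l+(\gamma-g)PV_k$. Then (5) and (6) become
$$U^+=\min_a\{c+gPU+g\hat P(U^+-U)+\zeta\}, \tag{7}$$
with $U=U_j$, $U^+=U_{j+1}$ and $\zeta=0$. For any problem (2), we call (7) a *corrected step*. The term $\zeta$ allows for errors. An error of size $\omega$ in the plant update contributes at most $\omega$ to $\|\zeta\|$. An error of size $\omega$ in computing or storing $U^+$ contributes at most $2\omega$.

### 4.2 Convergence of the proposed update

**Assumption 1.** *At every admissible pair, $h^2(P(\cdot|x,a),\hat P(\cdot|x,a))\le\kappa$.*

Every model satisfies this with $\kappa=2$.

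**Theorem 2.** *Let Assumption 1 hold, and let $N\in[1,H]$ satisfy $324\kappa N\le1$ or $N=1$. Take $m=\lceil\log_24H\rceil$ and suppose that $\|\zeta\|\le\tau$ in every step. Then, for every $V_0$,*
$$\|V_k-V^*\|\le\Big(1-\frac N{2H}\Big)^k\|V_0-V^*\|+12H\tau. \tag{8}$$
*With the largest such $N$, $V_0=0$ and $\tau\le\varepsilon/(52H^2)$, an $\varepsilon$-optimal policy is obtained from*
$$O\big((1+\kappa H)\log(2H)\log(2H/\varepsilon)\big)$$
*plant updates.*

An argument in the supremum norm alone would need $N\sqrt\kappa$ to be small. To reach $N\approx1/\kappa$, we also track the variance that the error accumulates along predictions. Total variance arguments are standard (Azar et al., 2013) and have been combined with the Hellinger distance (Wang et al., 2025). The new point is a measure of the error that contracts even though the minimizing policy changes.

We say that $\hat P$ is *$\kappa$-accurate for $f$* if, at every pair,
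$$|(P-\hat P)f|\le2\sqrt{\kappa\hat{\mathbb V}f}+2\kappa\|f\|. \tag{9}$$
Assumption 1 implies (9) for every $f$. Indeed, write
$$p-\hat p=2\sqrt{\hat p}\,(\sqrt p-\sqrt{\hat p})+(\sqrt p-\sqrt{\hat p})^2,$$
integrate against $f-\hat Pf(x,a)$, and apply the Cauchy–Schwarz inequality to the first term.

Fix a problem (2) with gap $A$. For a policy $\pi$, let $\mathcal R^\pi b(x)$ be the mean of $\sum_{t\ge0}g^tb(z_t,\pi(z_t))$ under the model, starting at $x$. This positive linear operator satisfies
$$\mathcal R^\pi1=N,\qquad \mathcal R^\pi\sqrt b\le\sqrt{N\mathcal R^\pi b}\ \ (b\ge0),\qquad \mathcal R^\pi(f-g\hat Pf)=f. \tag{10}$$
Define
$$D^\pi=\mathcal R^\pi A,\qquad X^\pi(f)=\sqrt{\mathcal R^\pi(g^2\hat{\mathbb V}f)}.$$
We say that $f$ *has size $\alpha$* if
$$\|f\|\le\alpha\quad\text{and}\quad X^\pi(f)\le\alpha+D^\pi\ \text{ for all policies and states.} \tag{11}$$
Thus a policy may accumulate a large variance only if it also accumulates a large gap. Every $f$ has size $\sqrt N\|f\|$.

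**Lemma 1.** *If $\|f\|\le\eta$ and $f\le A+b+g\hat Pf$ at every pair, then*
$$X^\pi(f)^2\le4\eta\,(D^\pi+\mathcal R^\pi|b|+\eta).$$

*Proof.* Put $w=f+\eta\in[0,2\eta]$. Then $w-g\hat Pw\le A+|b|+\eta/N$, and the right side is nonnegative. Hence
$$\begin{aligned}g^2\hat{\mathbb V}f&\le g\hat P(w^2)-w^2+(w+g\hat Pw)(w-g\hat Pw)\\&\le g\hat P(w^2)-w^2+4\eta(A+|b|+\eta/N).\end{aligned}$$
Apply $\mathcal R^\pi$. By (10), the first two terms contribute $-w^2\le0$. □

**Lemma 2.** *Consider a corrected step with $\|\zeta\|\le\tau$, and put $e=U-U^\circ$ and $e^+=U^+-U^\circ$. Suppose that $\hat P$ is $\kappa$-accurate for $e$ and that $s=\sqrt{\kappa N}\le1/4$.*

*(a) If $e$ has size $\alpha$ and $\eta=3s\alpha+N\tau$, then $\|e^+\|\le\eta$ and $e^+$ has size $3\eta$.*

*(b) If $\|e\|\le\eta$ and $\|\mathcal SU-U\|\le r$, then $e$ has size $4\sqrt{\eta(\eta+Nr)}$.*

*Proof.* By (9) and (10), every policy satisfies
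$$\mathcal R^\pi|g(P-\hat P)e|\le2sX^\pi(e)+2s^2\|e\|. \tag{12}$$

For (a), put $b=g(P-\hat P)e+\zeta$. Subtracting $U^\circ$ from (7) gives
$$e^+=\min_a\{A+b+g\hat Pe^+\}. \tag{13}$$
From (11) and (12),
$$\mathcal R^\pi|b|\le2s(\alpha+D^\pi)+2s^2\alpha+N\tau\le\eta+D^\pi/2. \tag{14}$$
For a policy with $A=0$, (10), (13) and (14) give $e^+\le\mathcal R^\pi b\le\eta$. For a policy that attains the minimum in (13), they give
$$e^+=D^\pi+\mathcal R^\pi b\ge D^\pi/2-\eta\ge-\eta.$$
So $\|e^+\|\le\eta$. Lemma 1 now applies to $e^+$. With (14), it gives for every policy
$$X^\pi(e^+)^2\le8\eta^2+6\eta D^\pi\le(3\eta+D^\pi)^2.$$

For (b), the residual bound implies $e\le A+[r+g(P-\hat P)e]+g\hat Pe$ at every pair. Write $X=X^\pi(e)$. Lemma 1 and (12) give
$$X^2\le4\eta(D^\pi+Nr)+2\eta X+\tfrac92\eta^2.$$
Since $2\eta X\le X^2/2+2\eta^2$, we obtain $X^2\le8\eta D^\pi+8\eta Nr+13\eta^2$. This is at most $(\alpha+D^\pi)^2$ for $\alpha=4\sqrt{\eta(\eta+Nr)}$. □

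*Proof of Theorem 2.* Let $E_k=\|V_k-V^*\|$, and let $U^\circ$ solve the shortening of $\mathcal T$ to horizon $N$ with terminal cost $V_k$. By Theorem 1, $\|U^\circ-V^*\|\le(1-N/H)E_k$. So $U_0-U^\circ$ has size $2\sqrt NE_k$.

If $324\kappa N\le1$, then $9s\le1/2$. By Lemma 2(a), each step turns an error of size $\alpha$ into one of size $\alpha/2+3N\tau$. Therefore
$$\|U_m-U^\circ\|\le2^{1-m}\sqrt NE_k+6N\tau\le\frac N{2H}E_k+6N\tau.$$
This also holds for $N=1$, because then $g=0$ and $\|U_m-U^\circ\|\le\tau$. Hence $E_{k+1}\le(1-N/(2H))E_k+6N\tau$, which proves (8).

For $V_0=0$ we have $E_0\le H$. Take $k=\lceil(2H/N)\ln(4H^2/\varepsilon)\rceil$, make one more plant update at $V_k$, and act greedily. The loss is at most $2H(E_k+\tau)\le\varepsilon/2+26H^2\tau\le\varepsilon$. The count follows because the largest allowed $N$ satisfies $H/N\le1+324\kappa H$. □

If $324\kappa H\le1$, we can take $N=H$, and the method is operator splitting value iteration. Lemma 2 then shows that it converges at the rate $9\sqrt{\kappa H}$.

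It is not necessary to know $\kappa$. The first update in (6) reveals the residual $\|\mathcal TV_k-V_k\|$, which lies between $E_k/H$ and $2E_k$. One can run the horizons $1,2,4,\dots$ in parallel and stop when a residual is small enough. This costs one more factor $\log(2H)$.

### 4.3 Optimality of the rate

The following bound allows arbitrary queries $W$ and unlimited computation. Its first part uses a resisting oracle in the sense of Nemirovski and Yudin (1983).

**Theorem 3.** *Let $0<q\le1$. Consider a method that makes $K$ plant updates and returns a policy, and put*
$$\varepsilon_K=\frac H2\Big(\frac{\gamma qH}{1+\gamma qH}\Big)^{K+1}.$$

*(a) If the method is deterministic and the updates are exact, there are a plant and a model with $2(K+1)^3+1$ states for which the policy loses at least $\varepsilon_K$.*

*(b) Fix $\tau>0$, and allow the answer to a query $W$ to be wrong by $\tau\|W\|$. For every randomized method, there are a finite plant, a model and admissible answers for which the policy loses at least $\varepsilon_K$ with probability at least $1/3$.*

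*In both cases, the $\ell_1$ error and the squared Hellinger error of the model are at most $q$. Guaranteeing an $\varepsilon$-optimal policy therefore requires*
$$K+1\ge\gamma qH\ln\frac H{2\varepsilon}. \tag{15}$$

*Proof.* We use layers $0,\dots,K$ of $M$ states each, with $M$ even. Layer $j$ has a label vector $\sigma_j\in[-1,1]^M$ with zero sum, and $\sigma_0\in\{\pm1\}^M$ is fixed in advance. State $i$ of layer 0 is absorbing and has cost $(1+\sigma_0(i))/2$. All other states have cost $1/2$.

From state $i$ of layer $j\ge1$, the plant stays with probability $1-q$. It moves to state $i'$ of layer $j-1$ with probability
$$\frac qM\big(1+\sigma_j(i)\sigma_{j-1}(i')\big). \tag{16}$$
Layer $K+1$ is a single state and is the only state with a choice. It has actions $a=\pm1$ and follows the same rule with the label $\theta a$, where $\theta=\pm1$ is unknown. The model omits the product of labels in (16), so its $\ell_1$ error is at most $q$.

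Substitution in the Bellman equation of a policy shows that its value on layer $j$ is $\frac H2(1+c_j\sigma_j)$, where
$$c_0=1,\qquad c_j=\frac{\gamma qH}{1+\gamma qH}\cdot\frac{\|\sigma_{j-1}\|_2^2}M\,c_{j-1}. \tag{17}$$
The wrong action therefore loses $Hc_{K+1}$. If $W^{(j)}$ denotes the restriction of $W$ to layer $j$, then on layer $j\ge1$
$$(P-\hat P)W=\frac qM\,\sigma_j\,\langle\sigma_{j-1},W^{(j-1)}\rangle. \tag{18}$$
We answer the $k$-th query $W_k$ with the plant on layers $j\le k$ and with the model on layers $j>k$. This answer involves only $\sigma_0,\dots,\sigma_k$. In particular, no answer involves $\theta$.

For (a), take $M=2(K+1)^2$. After receiving $W_k$, choose $\sigma_k$ as a vertex of the polytope of vectors in $[-1,1]^M$ that are orthogonal to $\mathbf 1,W_1^{(k)},\dots,W_k^{(k)}$. By (18), all answers are exact for the final plant. A vertex has at most $k+1$ coordinates different from $\pm1$, so
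$$\prod_{j=0}^K\frac{\|\sigma_j\|_2^2}M\ge\Big(1-\frac1{2(K+1)}\Big)^{K+1}\ge\frac12.$$
Finally, choose $\theta$ so that the returned action is wrong. By (17), the loss is at least $\varepsilon_K$.

For (b), pair the states of each layer $1,\dots,K$. Give each pair the labels $(1,-1)$ or $(-1,1)$, independently and uniformly, and choose $\theta$ uniformly. With the answers above, $W_k$ is independent of $\sigma_j$ for $j\ge k$. Hoeffding's inequality gives
$$\Pr\big(|\langle\sigma_j,W_k^{(j)}\rangle|>M\tau\|W_k\|\big)\le2e^{-M\tau^2/4}.$$
Choose $M$ with $2K^2e^{-M\tau^2/4}\le1/6$. All answers are then admissible with probability at least $5/6$, and the returned action is wrong with probability $1/2$. The actual oracle gives these answers while they are admissible, and exact answers afterwards. The method thus fails with probability at least $1/3$ on average, and hence for some fixed labels.

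Inequality (15) follows from $\ln(1+1/(\gamma qH))\le1/(\gamma qH)$. □

Starting from $V_0=0$, the queries of Theorem 2 have norm $O(H^{3/2})$. That method therefore tolerates a relative error polynomial in $\varepsilon/H$, and both parts of Theorem 3 apply to it. For $\gamma\ge1/2$, $\kappa H\ge1$ and small $\varepsilon$, it is optimal up to a factor $O(\log 2H)$.

For the $\ell_1$ error, this last factor can be removed by truncating the steps, a device used by Jin et al. (2024).

**Proposition 1.** *If the $\ell_1$ error of the model is at most $\delta$, then $O((1+\delta H)\log(2H/\varepsilon))$ exact plant updates suffice for an $\varepsilon$-optimal policy.*

*Proof.* Take $N=\min\{H,1+1/(2\delta)\}$. Given $\|V-V^*\|\le\alpha$, put $\beta=\alpha N/H$. Let $V^+$ be the fixed point of the contraction
$$U\mapsto\operatorname{clip}_{[V-\beta,V+\beta]}\min_a\{\mathcal QV+g\hat P(U-V)\}.$$
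Since $\|V^+-V\|\le\beta$, replacing $\hat P$ by $P$ changes the minimum by at most $g\delta\beta$. So $E=\|V^+-V^*\|$ satisfies
$$E\le\max\{\alpha-\beta,\ (\gamma-g)\alpha+gE+g\delta\beta\}.$$
We have $N(\gamma-g)\alpha=\alpha-\beta$ and $Ng\delta\le1/2$, which gives $E\le(1-N/(2H))\alpha$. Iterate from $V=0$ and $\alpha=H$, and finish with a greedy step. □

### 4.4 Scenario models

We now let the learner construct the model from samples.

**Assumption 2.** *There are $S$ states and $Z$ admissible pairs. The plant is $P=(1-\varrho)P^0+\varrho R$, where the kernel $P^0$ and the number $\varrho\in(0,1]$ are known and $R$ is an unknown kernel.*

Every finite plant satisfies this with $\varrho=1$. A *scenario* is a random map $F$ from pairs to states such that each $F(x,a)$ has law $R(\cdot|x,a)$. The dependence between different pairs is arbitrary. For example, the same sampled disturbance may be applied at every state.

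**Theorem 4.** *Let Assumption 2 hold, and let $N\in[1,H]$ and $0<p\le1/2$. With probability at least $1-p$, an $\varepsilon$-optimal policy can be computed from $\tilde O(1+\varrho N)$ independent scenarios and $\tilde O(H/N)$ exact plant updates.*

From $n\ge2$ scenarios with empirical kernel $\hat R$, form the model $\hat P=(1-\varrho)P^0+\varrho\hat R$. Fix a function $f$ and a pair. The empirical Bernstein inequality (Maurer and Pontil, 2009, Thm. 4) states that, with probability at least $1-4e^{-\ell}$,
$$|(R-\hat R)f|\le\sqrt{\frac{2\ell\operatorname{Var}_{\hat R}f}{n-1}}+\frac{14\ell\|f\|}{3(n-1)}.$$
Since $\hat{\mathbb V}f\ge\varrho\operatorname{Var}_{\hat R}f$, we obtain
$$\Pr\Big(\hat P\text{ is }\tfrac{3\varrho\ell}{n-1}\text{-accurate for }f\Big)\ge1-4Ze^{-\ell}. \tag{19}$$

This holds only for functions that are independent of the model. We therefore change the model after each corrected step. The size (11) depends on the model and must then be restored. By Lemma 2(b), it is enough to reduce the residual. We do this by a recursion over horizons, organized like a multigrid cycle (Hackbusch, 1985).

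Put
$$\kappa=2^{-18}/N,\qquad M_i=\min\{N,(2N)^{1-(3/4)^i}\},\qquad L=\lceil\log_{4/3}\log_2(2N)\rceil.$$
Then $M_0=1$, $M_L=M_{L+1}=N$ and $2^L\le2\log_2^3(2N)$. Moreover $M_{i+1}^4\le2NM_i^3$, so
$$\kappa M_{i+1}^4\le2^{-17}M_i^3. \tag{20}$$
Define two procedures recursively.

- $\mathrm{Smooth}_0(\mathcal S,U)=U$.
- For a problem of horizon $M_{i+1}$, $\mathrm{Improve}_i(\mathcal S,U)$ applies $\mathrm{Smooth}_i$ and then one corrected step with a new model and $\zeta=0$.
- For a problem of horizon at least $M_{i+1}$, let $\mathcal S'$ be its shortening to horizon $M_{i+1}$ with terminal cost $U$. Then $\mathrm{Smooth}_{i+1}(\mathcal S,U)=\mathrm{Smooth}_i(\mathcal S',\mathrm{Improve}_i(\mathcal S',U))$.

A shortening and a corrected step each take one plant update. By induction, $\mathrm{Improve}_i$ uses $2^i$ models and fewer than $2^{i+1}$ updates.

**Lemma 3.** *Suppose that each model is $\kappa$-accurate for the input error of the corrected step in which it is used. Let $E=\|U-U^\circ\|$.*

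*(a) The output $W$ of $\mathrm{Smooth}_i$ satisfies $\|W-U^\circ\|\le2E$ and $\|\mathcal SW-W\|\le4E/M_i$.*

*(b) The output of $\mathrm{Improve}_i$ is within $EM_i/(8M_{i+1})$ of $U^\circ$.*

*Proof.* Part (a) is clear for $i=0$. Assume (a) for $i$ and write $M=M_{i+1}$. Apply Lemma 2(b) with $\eta=2E$ and $r=4E/M_i$, followed by Lemma 2(a). By (20), the error after the corrected step is at most
$$12\sqrt{\kappa M}\sqrt{12E^2M/M_i}\le42\cdot2^{-17/2}\,\frac{M_i}M\,E\le\frac{M_i}{8M}E.$$
This proves (b) for $i$.

Next, let $W^\circ$ solve the problem $\mathcal S'$ in $\mathrm{Smooth}_{i+1}$. Theorem 1 gives $\|W^\circ-U^\circ\|\le E$, so $\|U-W^\circ\|\le2E$. After $\mathrm{Improve}_i$, the distance to $W^\circ$ is at most $EM_i/(4M)$. The final call of $\mathrm{Smooth}_i$ then gives
$$\|W-W^\circ\|\le E/2,\qquad\|\mathcal S'W-W\|\le E/M.$$
Hence $\|W-U^\circ\|\le3E/2$. By (3),
$$\|\mathcal SW-\mathcal S'W\|\le\|W-U\|/M\le5E/(2M).$$
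This proves (a) for $i+1$. □

It remains to use the same models for all terminal costs. Jin et al. (2025) observed that samples can be reused across subproblems that are solved to high accuracy. We implement their idea by rounding to a randomly shifted grid, as in Impagliazzo et al. (2022).

*Proof of Theorem 4.* Put $\omega=\varepsilon/(4H^2)$ and $k^*=\lceil(H/N)\ln(1/\omega)\rceil$. Let $m$ be the least integer with $8^m\ge16k^*SH/(\omega p)$. Draw $m2^L$ independent models, each from
$$n=1+\lceil3\varrho\ell/\kappa\rceil\ \text{ scenarios},\qquad\ell=\ln(8Zk^*m2^L/p).$$
Let $[\,\cdot\,]_k$ round each coordinate down to the grid $\omega(\mathbb Z+u_k)$. The shifts $u_k$ are independent and uniform on $[0,1)$.

Start with $V_0=0$. In round $k$, shorten $\mathcal T$ to horizon $N$ with terminal cost $V_k$. Apply $\mathrm{Improve}_L$ to this problem $m$ times, starting from $V_k$ and using each model once, in a fixed order. Round the result to obtain $V_{k+1}$.

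For the analysis, define $\bar V_0=0$ and $\bar V_{k+1}=[\bar U_k]_k$, where $\bar U_k$ is the exact solution of the shortened problem with terminal cost $\bar V_k$. This sequence is independent of all models. By Theorem 1,
$$\|\bar V_k-V^*\|\le He^{-kN/H}+H\omega. \tag{21}$$
In particular, $\|\bar V_k-\bar U_k\|\le4H$.

Consider round $k$ started from $\bar V_k$. The input error of each corrected step is determined by $\bar V_k$ and the models used earlier in that round. It is therefore independent of the current model. By (19), the hypothesis of Lemma 3 holds in all $k^*$ such rounds with probability at least $1-p/2$. Each unrounded result is then within $4H8^{-m}$ of $\bar U_k$.

Since $\bar U_k$ is independent of $u_k$, one of its coordinates lies this close to the grid with probability at most $8SH8^{-m}/\omega\le p/(2k^*)$. Outside all these failure events, induction gives $V_k=\bar V_k$ for $k\le k^*$. By (21), $\|V_{k^*}-V^*\|\le\varepsilon/(2H)$, so the greedy policy for $\mathcal QV_{k^*}$ is $\varepsilon$-optimal.

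The method uses $m2^Ln=\tilde O(1+\varrho N)$ scenarios and $O(k^*m2^L)=\tilde O(H/N)$ plant updates. □

### 4.5 Acceleration from plant updates alone

**Theorem 5.** *Under Assumption 2, a randomized method finds an $\varepsilon$-optimal policy with probability at least $1-p$ from*
$$\tilde O\big(1+\sqrt{\varrho H}\big)$$
*exact plant updates and no other access to the plant. In particular, $\tilde O((1-\gamma)^{-1/2})$ updates suffice for every finite Markov decision process.*

*Proof.* We show that a scenario can be produced, except on an event of probability $p'$, from $O(\log^3(2Z/p'))$ updates. The construction is a version of precision sampling (Andoni et al., 2011; Jayaram and Woodruff, 2021). Note that an exact update at $f$ reveals $Rf$ at all pairs.

One *trial* proceeds as follows. Independently at each state $y$, draw atoms with weights $w$ from a Poisson process of intensity $w^{-2}dw$ on $[1,\infty)$. Give each atom an independent uniform code in $\{\pm1\}^B$. Let $f_0(y)$ be the sum of the weights at $y$. For $b=1,\dots,B$, let $f_b(y)$ be the same sum with each weight multiplied by the $b$-th sign of its code. Query $f_0,\dots,f_B$.

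Fix a pair, write $R(y)=R(y|x,a)$, and put $Y_b=Rf_b(x,a)$. The pair *accepts* the trial if
$$Y_0\ge2\quad\text{and}\quad|Y_b|\ge\tfrac45Y_0\ \text{ for all }b.$$
It then outputs the state of the atom whose code is $(\operatorname{sign}Y_b)_b$. If there is no unique such atom, the output is arbitrary.

Call $R(y)w$ the mass of an atom. The masses at $y$ form a Poisson process of intensity $R(y)z^{-2}dz$ on $z\ge R(y)$. Conditionally on all masses and codes, the state of any atom of mass at least one therefore has law $R$.

Call the trial *good* for the pair if it is accepted and one atom has more than half of the total mass $Y_0$. This event depends only on masses and codes. The dominant atom has mass greater than one, and its code is $(\operatorname{sign}Y_b)_b$. So, given a good trial, its state has exactly the law $R$. This state is the output unless two atoms share a code, which has probability at most $S^22^{-B}$.

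Next, we bound the probability of accepting a trial that is not good. If no atom has more than half of the mass, then the mean of $Y_b^2$ given the masses is at most $Y_0^2/2$. By Markov's inequality and the independence of the signs, acceptance has probability at most $(25/32)^B$.

Finally, we show that good trials are frequent. Put $t=100+36\ln S$, so that $\ln(tS)\le t/18$. Exactly one atom has mass above $t$ with probability $e^{-1/t}/t$. The atoms of smaller mass are independent of this event, and their expected total mass is
$$\sum_yR(y)\ln\frac t{R(y)}\le\ln(tS)\le\frac t{18}.$$
Their total is thus at most $t/9$ with probability at least $1/2$. In that case the large atom has at least nine tenths of the mass, and the trial is good. So a trial is good with probability at least $1/(3t)$.

Run $\lceil3t\ln(2Z/p')\rceil$ independent trials, with $B$ a sufficiently large multiple of $\log(2Z/p')$. Let each pair use its first accepted trial. For comparison, define an ideal map that uses the dominant atom of the first good trial, or an independent sample if there is none. The ideal map is a scenario. By the bounds above and a union bound, the two maps agree at all pairs with probability at least $1-p'$.

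Independent repetitions give independent scenarios. Apply Theorem 4 with failure probability $p/2$, and take $p'$ equal to $p/2$ divided by the number of scenarios. The total number of updates is $\tilde O(1+\varrho N+H/N)$. Choose $N=\min\{H,\sqrt{H/\varrho}\}$. □

The plants of Theorem 3(a) have polynomially many states. They satisfy Assumption 2 with $\varrho=q$ and with $P^0$ the kernel that stays in place. Deterministic methods thus need about $\varrho H$ updates where a randomized method needs about $\sqrt{\varrho H}$. Theorem 3(b) shows that this gain requires a precision that grows with the number of states.

## 5. ANALYTICAL EXAMPLES

Two examples with a single action show why both the correction and the short horizon are needed.

First, let the plant stay forever in a state of cost one, so that $V^*=H$. Let the model move with probability $q$ to an absorbing state of cost zero, and put $v=\gamma(1-q)$. With a fixed horizon $N\ge1$, the uncorrected update of Yang and Lucia (2021) has the fixed point
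$$V=\frac{1+\gamma(1-v^N)/(1-v)}{1-\gamma v^N}\le\frac2{1-v}\le\frac2q.$$
For $q\ge4/H$, it misses at least half of the true value, whatever the horizon.

Second, take two states of cost zero. The model stays in place, and the plant switches state with probability $q$. A corrected step multiplies the error $(1,-1)$ by $-2q(N-1)$. The steps diverge when $N>1+1/(2q)$, while $q\le h^2\le2q$. The horizon $1/\kappa$ in Theorem 2 therefore has the right order.

The Hellinger distance is especially useful for sampled continuous-time systems. Consider
$$x'=x+\Delta t\,f(x,a)+\sigma\sqrt{\Delta t}\,w,\qquad\gamma=1-r\Delta t,$$
with standard Gaussian noise $w$. Suppose that the model drift has Euclidean error at most $b$. The formula for the Hellinger distance between Gaussians gives $\kappa\le b^2\Delta t/(4\sigma^2)$, and hence
$$\kappa H\le\frac{b^2}{4\sigma^2r}.$$
The count in Theorem 2 thus depends on the sampling time only through logarithms, and it does not involve the state dimension. In contrast, value iteration needs about $1/\Delta t$ updates. The $\ell_1$ error $\delta$ is of order $\sqrt{\Delta t}$, so the condition $\delta H\lesssim1$ fails for fast sampling.

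Table 1 compares the guarantees, with those proved here in bold.

Table 1. Number of plant updates, up to logarithmic factors

| Method | Requirement | Updates |
|---|---|---|
| Value iteration | none | $H$ |
| Yang and Lucia (2021) | perfect model, horizon $N$ | $H/N$ |
| Rakhsha et al. (2022) | $\delta H\lesssim1$ | $1$ |
| **Theorem 2** | any model | $1+\kappa H$ |
| Jin et al. (2025) | $N^2$ samples per pair | $H/N$ |
| **Theorem 4** | $N$ scenarios | $H/N$ |
| **Theorem 5** | exact updates, no model | $\sqrt H$ |

## 6. CONCLUSION

We showed that RL based on MPC can converge to the optimal policy of the plant for any model and any initial terminal cost. A model with squared Hellinger error $\kappa$ supports a prediction horizon of order $1/\kappa$ and reduces the number of plant updates by that factor. Up to a logarithm, this is optimal among deterministic methods and among randomized methods of fixed precision. With randomized exact updates, the learner can build the model itself and solve every finite problem in $\tilde O(\sqrt H)$ updates.

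We have not shown that $\sqrt H$ is optimal for randomized methods with exact updates. Also, a deterministic plant and a deterministic model that predict different successors have $\kappa=2$, so Theorem 2 gives convergence but no acceleration for them. These two questions remain open, as does the extension to updates along single trajectories.
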